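\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=24mm,top=21mm,bottom=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,microtype}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\T}{^{\!\top}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\begin{document}
\begin{center}
{\Large\bfseries A smooth query-independent gradient step needs\\[2pt]
exponentially many weights to keep softmax exact.\par}
\vspace{9pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We determine the cost of removing the query from the exact gradient-step
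representation of RoPE--softmax attention. A smooth learner trains on $N$ cached
tokens, in batches of sizes $b_1,\dots,b_T$, before the query is known. An arbitrary
continuously differentiable readout must then return the head output exactly. For key
width $d$ and value width $r$, the least possible number of trained weights is
\[
\sum_{t=1}^T\left[r\binom{b_t+d-1}{d}+\binom{b_t+d}{d}-1\right].
\]
One unit gradient step per batch on a quadratic objective attains this number, and no
smooth loss, nonlinear model, or further training lowers it. Single-token batches give
the key/value cache. One full batch gives a count exponential in $\min(N,d)$. We also
treat error $\eps$ on bounded inputs, for analytic learners whose derivatives have
scale $L$. The optimal size is then governed by the number of monomials of degree
$\Theta(\log(1/\eps)/\log L)$, with upper and lower bounds that agree up to the
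constant in the degree and a polynomial factor.
\end{abstract}

\section{Contribution and relation to existing bounds}
Huang, Chlon and Chlon \cite{huang2026} represent every RoPE--softmax head by one unit
gradient step on a quadratic objective. The coefficients of that objective depend on
the query, so each query trains its own matrix. They show that an affine readout cannot
share one matrix among all queries unless the head is constant; see also
\cite[Proposition C.1]{huang2026b}. In fast-weight programming and test-time training
\cite{schlag2021,vonoswald2023,sun2024}, the weights are shared among queries, and the
trained model may be nonlinear. This leaves the question of whether exact softmax has
such a representation, and at what size.

Theorem~\ref{thm:exact} gives the exact minimum size for every batch schedule.
Theorem~\ref{thm:approx} shows that the obstruction persists at finite precision and
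determines the order of the trade-off between size, regularity, and error.

The closest bound for attention is due to Jenkinson Alvarez \cite{alvarez2026}, who
finds that an exact continuous state for $N$ distinct keys has minimal dimension
$N(d+r)$. Continuity alone cannot force much more. By Amir et al.\ \cite{amir2023},
$2N(d+r)+1$ summed analytic features determine the cache, and on compact sets they do
so continuously. Our count equals $N(d+r)$ for single-token batches and is exponential
for a full batch.

Zweig and Bruna \cite{zweig2022} prove a width bound
$N^{-2}\exp(\Omega(\min(d,\sqrt N)))$ for holomorphic sum-pooling networks. It holds at
constant error, for a specially constructed target on complex inputs. Our bounds require
much smaller error. They concern attention itself on real inputs, allow training maps
that are not sums, and come with matching constructions.

Several ingredients are classical. Power sums of degree at most $N$ minimally generate
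the real symmetric polynomials in $N$ vectors \cite{rydh2007}, and
Section~\ref{sec:lower} is an analytic counterpart of this minimality for one fixed
target. Chen, Chen and Lu \cite{chen2022} study the singularity of these generators at
coincident points. Moment-matched pairs are standard in lower bounds for mixtures
\cite{wu2020}. Monomial key features are used to approximate softmax in linear attention
\cite{arora2024}; here a nonlinear readout makes them exact. Section~\ref{sec:upper}
uses random Fourier features \cite{rahimi2007} to locate the keys, as in compressive
learning \cite{gribonval2021}.

\section{Exact query-independent weights}
\subsection{RoPE, banks, and learners}
We work after the affine projections and rotations. Cached token $j$ is
$z_j=(k_j,v_j)\in\R^{d}\times\R^r$, where $k_j$ is its rotated key and $v_j$ is its
value, written as a row. The \emph{bank} is $z=(z_1,\dots,z_N)$. The current token is
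$\xi=(q,k,v)$, where $q$ is its rotated query divided by $\sqrt d$. We assume that the
projection matrix $[\,W_q\ W_k\ W_v\,]$ has rank $2d+r$. Every $z$ and $\xi$ then arises
from some inputs, whatever the positions, biases, and RoPE frequencies. Put
\begin{equation}
Z_z(q)=\sum_{j}e^{q\cdot k_j},\qquad
Y_z(q)=\sum_{j}e^{q\cdot k_j}v_j,\qquad
F_z(q)=\frac{Y_z(q)}{Z_z(q)},\qquad
y_z(\xi)=\frac{Y_z(q)+e^{q\cdot k}v}{Z_z(q)+e^{q\cdot k}}.
\label{eq:head}
\end{equation}
Thus $F_z$ is the prefix output and $y_z$ is the full causal output. We write
$|\cdot|$ for the Euclidean or Frobenius norm, and $|\alpha|$ for the degree of a
multi-index.

Fix a partition of $\{1,\dots,N\}$ into batches $I_1,\dots,I_T$ of sizes
$b_1,\dots,b_T$. A \emph{learner with $P$ weights} consists of a training map
$\Theta:(\R^{d+r})^N\to\R^P$, invariant under permutations within each batch, and a
readout $G(\xi,\theta)\in\R^r$. It is \emph{exact} if $G(\xi,\Theta(z))=y_z(\xi)$ for
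all $z$ and $\xi$. It is \emph{smooth} if $\Theta$ is $C^\infty$ and each
$G(\xi,\cdot)$ is $C^1$ on an open set containing the range of $\Theta$. No regularity
in $\xi$ is required. Fixed parameters, temporary optimiser state, and computation are
not counted.

For example, take any smooth losses $\ell_t$ and a fixed initialisation. Any finite
sequence of updates
\[
\theta\leftarrow\theta-\eta\sum_{j\in I_t}\nabla_\theta\ell_t(\theta;k_j,v_j)
\]
defines a smooth training map, with or without momentum and repeated passes. So does
exact minimisation of a smooth strongly convex objective of this form, by the implicit
function theorem. The symmetry assumption says that position enters only through the
rotation and the batch index. The objective in \cite{huang2026} has this symmetry with
$T=1$.

Let $D_b=\binom{b+d-1}{d}$ be the number of monomials of degree less than $b$ in $d$
variables.

\begin{theorem}[Exact weight count]
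\label{thm:exact}
The least number of weights of an exact smooth learner is
\begin{equation}
\boxed{\quad \sum_{t=1}^T P_*(b_t),\qquad P_*(b)=rD_b+D_{b+1}-1.\quad}
\label{eq:count}
\end{equation}
It is attained by one unit gradient step per batch on a query-independent quadratic
objective, with a real-analytic readout. If only the prefix output $F_z$ is required,
at least $r\sum_tD_{b_t}$ weights are needed.
\end{theorem}

Every nonconstant monomial of degree at most $b$ is a variable times a monomial of
degree less than $b$. Hence $P_*(b)\le(r+d)D_b$, and the prefix bound is optimal within
a factor $1+d/r$.

\subsection{The companion-matrix exponential}
\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:exact}]
Give each batch its own block of weights. For a batch $I$ of size $b$, use the column
features $\phi(k)=(k^\alpha)_{|\alpha|<b}$ and
$\phi^+(k)=(k^\alpha)_{1\le|\alpha|\le b}$, and the objective
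\begin{equation}
\mathcal E(B,\beta)=\frac12\sum_{j\in I}
\Bigl(|\phi(k_j)\T B-v_j|^2+(\phi^+(k_j)\T\beta-1)^2\Bigr).
\label{eq:objective}
\end{equation}
It has $P_*(b)$ weights. A unit step from zero gives
$B_\alpha=\sum_{j\in I}k_j^\alpha v_j$ and $\beta_\alpha=\sum_{j\in I}k_j^\alpha$.

Given $q$, write $s_j=q\cdot k_j$. By the multinomial theorem, the readout can form
\begin{align*}
p_n&=\sum_{|\alpha|=n}\frac{n!}{\alpha!}q^\alpha\beta_\alpha
     =\sum_{j\in I}s_j^n &&(1\le n\le b),\\
w_n&=\sum_{|\alpha|=n}\frac{n!}{\alpha!}q^\alpha B_\alpha
     =\sum_{j\in I}s_j^nv_j &&(0\le n<b).
\end{align*}
Write $\prod_{j\in I}(\lambda-s_j)=\lambda^b-\sum_{n<b}g_n\lambda^n$. Newton's
identities express each $g_n$ as a polynomial in $p_1,\dots,p_b$. Let $K$ be the
$b\times b$ companion matrix with ones on the superdiagonal and last row
$(g_0,\dots,g_{b-1})$. Its eigenvalues, with multiplicity, are the $s_j$, and
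$u_j=(1,s_j,\dots,s_j^{b-1})\T$ satisfies $Ku_j=s_ju_j$. The matrix $w$ with rows
$w_0,\dots,w_{b-1}$ equals $\sum_ju_jv_j$. Therefore
\begin{equation}
\boxed{\quad
\sum_{j\in I}e^{s_j}=\operatorname{tr}e^{K},\qquad
\sum_{j\in I}e^{s_j}v_j=(1,0,\dots,0)\,e^{K}w.\quad}
\label{eq:companion}
\end{equation}
Repeated scores are allowed. Both right sides are entire functions of $(q,B,\beta)$.
Summing them over the batches gives $Z_z(q)$ and $Y_z(q)$, and \eqref{eq:head} gives the
output. This readout is analytic wherever its denominator is positive, which includes
every trained state.
\end{proof}

For two scores $0$ and $s$, the first row of $e^K$ is $(1,\rho(s))$, where
$\rho(s)=(e^s-1)/s$. Equation~\eqref{eq:companion} thus extends the divided difference
used in \cite{huang2026} from two interpolation nodes to all the scores of a batch.

\section{Nearly coincident tokens force every weight}
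\label{sec:lower}
We compare two perturbations of a bank whose tokens coincide within each batch.
Symmetry makes the two trained states agree to high order. The leading difference
between the outputs must then pass through the readout's Jacobian at a single state.

\begin{lemma}[Moment-matched perturbations]
\label{lem:pair}
For each $n\ge1$ there are $\omega,\omega'\in\R^n$ such that
\[
\lim_{\tau\to0}\tau^{-n}\bigl(g(\tau\omega)-g(\tau\omega')\bigr)
\]
exists for every symmetric vector-valued map $g$ that is $C^n$ near $0\in\R^n$. If
$g(x)=\sum_jf(x_j)$, the limit is $f^{(n)}(0)$.
\end{lemma}
\begin{proof}
Take a monic polynomial of degree $n$ with distinct real roots, and subtract a nonzero
constant small enough to keep the roots real. Let $\omega$ and $\omega'$ list the two
sets of roots. Their elementary symmetric functions differ only in degree $n$. By
Newton's identities, their power sums agree in degrees below $n$ and differ in degree
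$n$. After swapping and rescaling, $\sum_j\omega_j^n-\sum_j(\omega_j')^n=n!$.

Each homogeneous Taylor term of $g$ is symmetric. Those of degree below $n$ are
polynomials in the power sums of degree below $n$, so they cancel. Taylor's theorem
gives both claims.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:exact}]
Choose distinct keys $c_1,\dots,c_T$ and a value $v^0$. Let $z^0$ be the bank in which
every token of batch $t$ equals $(c_t,v^0)$, and put $\theta_0=\Theta(z^0)$.

The full output reveals the normaliser, as in \cite[Proposition 2]{he2026}. With
$e_1,\dots,e_r$ the standard basis,
\[
y_z(q,0,0)=\frac{Y_z(q)}{Z_z(q)+1},\qquad
y_z(q,0,e_1)-y_z(q,0,0)=\frac{e_1}{Z_z(q)+1}.
\]
Hence, for each $q$, there is a map $H(q,\cdot)$, of class $C^1$ near $\theta_0$, such
that $S_z(q):=(Z_z(q),Y_z(q))$ equals $H(q,\Theta(z))$ for $z$ near $z^0$. Define
\[
J(q)=\partial_\theta H(q,\theta_0),\qquad
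V=\{\,q\mapsto J(q)u:u\in\R^P\,\}.
\]
The function space $V$ has dimension at most $P$.

Fix a batch $t$, an order $1\le n\le b_t$, and a direction $h=(a,v)\in\R^d\times\R^r$.
Obtain $z(\tau)$ from $z^0$ by adding $\tau\omega_1h,\dots,\tau\omega_nh$ to $n$ tokens
of that batch. Obtain $z'(\tau)$ in the same way from $\omega'$. By
Lemma~\ref{lem:pair},
\[
\Theta(z(\tau))-\Theta(z'(\tau))=\tau^nu+o(\tau^n)
\]
for some $u\in\R^P$, which does not depend on $q$. Continuity of the derivative gives
\[
H(q,\theta)-H(q,\theta')=(J(q)+o(1))(\theta-\theta')
\qquad\text{as }\theta,\theta'\to\theta_0.
\]
Since $S_z$ is a sum over tokens, the second part of the lemma now yields
\begin{align}
J(q)u&=\lim_{\tau\to0}\frac{S_{z(\tau)}(q)-S_{z'(\tau)}(q)}{\tau^n}
=\frac{\mathrm d^n}{\mathrm d\tau^n}\Big|_{\tau=0}
e^{q\cdot(c_t+\tau a)}(1,v^0+\tau v)\notag\\
&=e^{q\cdot c_t}\bigl[(q\cdot a)^n(1,v^0)+n(q\cdot a)^{n-1}(0,v)\bigr].
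\label{eq:direction}
\end{align}
Taking $v=0$ and subtracting shows that each of the two terms lies in $V$. Powers of
linear forms span the homogeneous polynomials of each degree. Thus $V$ contains, for
every $t$,
\[
e^{q\cdot c_t}q^\alpha(1,v^0)\quad(1\le|\alpha|\le b_t),\qquad
e^{q\cdot c_t}q^\alpha(0,e_\ell)\quad(|\alpha|<b_t,\ 1\le\ell\le r).
\]
Exponentials with distinct $c_t$ are linearly independent over the polynomials, and the
vectors $(1,v^0),(0,e_1),\dots,(0,e_r)$ are independent. These $\sum_tP_*(b_t)$
functions are therefore independent, which proves \eqref{eq:count}.

For the prefix output, define $J$ and $V$ from $G$ itself. The derivative of
$(Z,Y)\mapsto Y/Z$ at $S_{z^0}(q)=Z_{z^0}(q)(1,v^0)$ sends $(1,v^0)$ to zero and
$(0,v)$ to $v/Z_{z^0}(q)$. The same limits place
$e^{q\cdot c_t}q^\alpha e_\ell/Z_{z^0}(q)$ in $V$ for $|\alpha|<b_t$. These are
$r\sum_tD_{b_t}$ independent functions.
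\end{proof}

\begin{corollary}[Weaker hypotheses]
The lower bounds of Theorem~\ref{thm:exact} remain valid in either of these cases:
\begin{enumerate}
\item[(i)] exactness is required only for banks with all tokens in a given nonempty
open subset of $\R^{d+r}$;
\item[(ii)] $\Theta$ and each $G(\xi,\cdot)$ are real analytic, and exactness is
required only on a set of banks of positive Lebesgue measure.
\end{enumerate}
Moreover, an exact learner with a $C^s$ training map, $s\ge1$, and a $C^1$ readout has
$P\ge\sum_t\lfloor b_t/s\rfloor P_*(s)$.
\end{corollary}
\begin{proof}
For (i), choose the points $(c_t,v^0)$ in the open set. For (ii), the analytic function
$z\mapsto G(\xi,\Theta(z))-y_z(\xi)$ vanishes on a set of positive measure and hence
everywhere; the same holds for the prefix output. For the last claim, split each batch
into blocks of size $s$ and a smaller remainder. The proof above, applied to this finer
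partition, uses at most $s$ derivatives of $\Theta$.
\end{proof}

By (ii), an analytic learner cannot avoid the count by being exact only on
well-separated keys.

\section{Size, regularity, and precision}
\subsection{Learners with bounded derivatives}
Let $\Ball$ be the closed unit ball of $\R^d$. For real or complex banks, put
$\norm z=\max_j\max(|k_j|,|v_j|)$, and let $\mathcal B$ be the set of real banks with
$\norm z\le1$. In this section the \emph{error} of a learner is
\[
\sup_{z\in\mathcal B,\ q\in\Ball}|G(q,\Theta(z))-F_z(q)|.
\]
Call the learner \emph{$L$-regular} if the following maps extend holomorphically with
norm at most $L$: the map $\Theta$, to the complex $1/L$-neighbourhood of $\mathcal B$;
and each $G(q,\cdot)$ with $q\in\Ball$, to the $1/L$-neighbourhood of
$\Theta(\mathcal B)$ in $\Cx^P$. The maps need not be defined elsewhere. By Cauchy's
estimate, their unit directional derivatives of order $n$ on $\mathcal B$ and
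$\Theta(\mathcal B)$ are at most $n!\,L^{n+1}$. Accuracy is required only on real inputs.

\begin{theorem}[Finite-precision weight count]
\label{thm:approx}
There is an absolute constant $C$ such that the following hold for every integer
$1\le n\le\min_tb_t$.
\begin{enumerate}
\item[(a)] If $L\ge16Ndr$, every $L$-regular learner with error at most $L^{-18n}$ has
$P\ge rD_n$.
\item[(b)] If $L\ge(CNdr)^{10}$, some $L$-regular learner has error at most $L^{-n/20}$
and
\[
P\le CN\bigl(rD_n+(N+r)d\log L\bigr).
\]
Its training map is one unit gradient step on a query-independent quadratic objective.
\end{enumerate}
\end{theorem}

For example, take one batch, $N=r=d$, $L=d^a$, and $\eps=L^{-\nu}$, with $a>30$ and
$\nu\ge36$ fixed. For fixed $n$ we have $rD_n=\Theta(d^n)$. Apply (a) with
$n=\lfloor\nu/18\rfloor$ and (b) with $n=\lceil20\nu\rceil$. For all large $d$, the
optimal size is
\begin{equation}
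\boxed{\quad P=d^{\,\Theta(\log(1/\eps)/\log L)},\quad}
\label{eq:tradeoff}
\end{equation}
with absolute constants in the exponent.

\subsection{The lower bound from roots of unity}
\begin{lemma}[Coefficient extraction]
\label{lem:coef}
For $|\alpha|<n$ there is a linear combination $\lambda_\alpha$ of point evaluations in
$\Ball$ that returns the coefficient of $q^\alpha$ in every polynomial of degree less
than $n$. The absolute values of its coefficients sum to at most $(4n)^n$.
\end{lemma}
\begin{proof}
Newton's formula, with forward differences of step $1/n$, is
\[
f(q)=\sum_{|\gamma|<n}\Delta^\gamma f(0)\prod_{i=1}^d\binom{nq_i}{\gamma_i}.
\]
The coefficient of $q^\alpha$ in the product has modulus at most $n^n$. It vanishes
unless $\gamma$ and $\alpha$ have the same support, which leaves at most $2^n$ choices
of $\gamma$. Each $\Delta^\gamma f(0)$ uses points of $\Ball$, with absolute coefficient
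sum at most $2^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Put $\eps=L^{-18n}$, $\theta_0=\Theta(0)$, and $R=1/(4L^3)$.

\emph{Accuracy on complex banks.}
Schwarz's lemma gives $|\Theta(z)-\theta_0|\le2L^2\norm z$ for $\norm z<1/L$. On
$\norm z<2R$ we therefore have $|\Theta(z)-\theta_0|<1/L$. For $q\in\Ball$ we also have
$|e^{q\cdot k_j}-1|\le1/2$ there, so $|F_z(q)|\le1$. Thus
\[
E(z)=G(q,\Theta(z))-F_z(q)
\]
is holomorphic on this ball, bounded by $2L$, and bounded by $\eps$ at its real points.

Let $z=z'+\ii z''$, with $z',z''$ real and $\norm z\le R/4$. The function
$\tau\mapsto\log|E(z'+3\tau z'')|$ is subharmonic near the closed unit disc. In the
upper half-disc, the diameter has harmonic measure $1-(4/\pi)\arctan(1/3)>1/2$ at
$\tau=\ii/3$. The two-constants theorem \cite{ransford1995} gives
\begin{equation}
|E(z)|\le\sqrt{2L\eps}\qquad(\norm z\le R/4).
\label{eq:complex}
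\end{equation}

\emph{Isolating one degree.}
Put $J(q)=\partial_\theta G(q,\theta_0)$ and
$V=\{q\mapsto J(q)u:u\in\Cx^P\}$. Fix $1\le m\le n$, $k\in\Ball$, and $\ell\le r$, and
let $\zeta=e^{2\pi\ii/m}$. Form a bank $z$ by placing in batch $t$ exactly
$\lfloor b_t/m\rfloor$ copies of each token $\zeta^j(k,e_\ell)$, $0\le j<m$, and
filling the rest with zeros. Then $\norm z=1$, and the fraction $\kappa$ of nonzero
tokens is at least $1/2$.

Multiplication by $\zeta$ permutes each batch. By the identity theorem, the extension
of $\Theta$ retains its symmetry near zero. Hence
$\Theta(\tau z)=\theta_0+\tau^mu+O(\tau^{2m})$ for some $u\in\Cx^P$. Summing over the
roots of unity gives
\[
Z_{\tau z}(q)=N+O(\tau^m),\qquad
Y_{\tau z}(q)=\kappa N\tau^m\frac{(q\cdot k)^{m-1}}{(m-1)!}e_\ell+O(\tau^{2m}).
\]
The coefficient of $\tau^m$ in $E(\tau z)$ is therefore
$J(q)u-\kappa(q\cdot k)^{m-1}e_\ell/(m-1)!$. Apply Cauchy's estimate on $|\tau|=R/4$,
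using \eqref{eq:complex}. In the uniform norm on $q\in\Ball$,
\begin{equation}
\operatorname{dist}\Bigl(\frac{(q\cdot k)^{m-1}}{(m-1)!}e_\ell,\;V\Bigr)
\le2\sqrt{2L\eps}\,(16L^3)^n<L^{5n}\sqrt\eps=L^{-4n}.
\label{eq:near}
\end{equation}

\emph{Counting dimensions.}
For $|\alpha|<n$, take $m=|\alpha|+1$ and apply $\alpha!\,\lambda_\alpha$ in the
variable $k$. This turns the function in \eqref{eq:near} into $q^\alpha e_\ell$. Since
$\alpha!\le L^n$ and $(4n)^n\le L^n$, some $f_{\alpha\ell}\in V$ is at distance less
than $L^{-2n}$ from $q^\alpha e_\ell$.

Form the square matrix whose entry at $((\alpha,\ell),(\gamma,\ell'))$ is
$\lambda_\gamma$ applied to coordinate $\ell'$ of $f_{\alpha\ell}$. Its rank is at most
$P$. Each entry differs from the corresponding entry of the identity by less than
$L^{-n}$. Its order is $rD_n\le r(d+1)^{n-1}\le L^n$, so it is strictly diagonally
dominant and invertible. Thus $P\ge rD_n$.
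\end{proof}

\subsection{The upper bound from localisation and interpolation}
\label{sec:upper}
The learner uses two blocks of weights. The first locates the keys to within
$\delta=L^{-1/10}$. The second lets the readout interpolate the exponential to order $n$
at those locations.

In this subsection $O(\cdot)$ hides absolute constants independent of $C$. Numerical
inequalities use $1/\delta\ge CNdr$ with $C$ sufficiently large. Fix a $\delta^7$-net
$\mathcal N\subset\Ball$ with at most $\delta^{-8d}$ points. Put
$\mathcal C=\mathcal N^N$, so that $\log|\mathcal C|\le Nd\log L$. A tuple
$c\in\mathcal C$ \emph{covers} a bank if each key lies within $\delta$ of some entry of
$c$.

\begin{lemma}[Features that locate the keys]
\label{lem:coarse}
There is an entire map $\chi:\Cx^d\to\Cx^{P_1}$, with $P_1=O(N^2d\log L)$, that is real
with unit norm on $\R^d$ and satisfies $|\chi(k)|\le2$ when
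$|\operatorname{Im}k|\le1/L$. It has the following property. Put
$\beta_c=N^{-1}\sum_j\chi(c_j)$ for $c\in\mathcal C$, and $\beta=N^{-1}\sum_j\chi(k_j)$
for a bank in $\mathcal B$. Then some $c$ has $|\beta-\beta_c|\le1/(8N)$, and every $c$
that does not cover the bank has $|\beta-\beta_c|\ge1/(4N)$.
\end{lemma}
\begin{proof}
Let $M=\lceil10^4N^2d\log(1/\delta)\rceil$, so $M\le\delta^{-4}$. Draw independent
centred Gaussian vectors $\omega_1,\dots,\omega_M$ with covariance $\delta^{-4}I$, and set
\[
\chi(k)=M^{-1/2}\bigl(\cos(\omega_i\cdot k),\,\sin(\omega_i\cdot k)\bigr)_{i\le M}.
\]
For real $k,k'$, the product $\chi(k)\cdot\chi(k')$ is an average of $M$ independent
variables in $[-1,1]$ with mean $g(k,k')=\exp(-|k-k'|^2/(2\delta^4))$. By Hoeffding's
inequality, it is within $1/(16N)$ of this mean on all of $\mathcal N^2$, except with
probability at most $2\delta^{-16d}e^{-M/(512N^2)}<1/4$. By Markov's inequality,
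$\max_i|\omega_i|\le\delta^{-5}$, except with probability at most $Md\delta^6<1/4$.
Fix frequencies with both properties.

The complex bound follows from $|\cos w|^2+|\sin w|^2=\cosh(2\operatorname{Im}w)$. On
real inputs $\chi$ is $\delta^{-5}$-Lipschitz, as is $g$ in each argument. Rounding the
keys to the net gives a tuple with $|\beta-\beta_c|\le\delta^2\le1/(8N)$. Rounding also
shows that
\[
|\chi(k)\cdot\chi(k')-g(k,k')|\le\frac1{16N}+4\delta^2\le\frac1{8N}
\qquad(k,k'\in\Ball).
\]
Suppose a key $k_i$ is farther than $\delta$ from every entry of $c$. Then
$g(k_i,c_j)\le1/(2N)$ for all $j$, while $g\ge0$ and $g(k_i,k_i)=1$. Hence
\[
|\beta-\beta_c|\ge\chi(k_i)\cdot(\beta-\beta_c)
\ge\frac1N-\frac1{2N}-\frac2{8N}=\frac1{4N}.\qedhere
\]
\end{proof}

\begin{lemma}[Features that interpolate]
\label{lem:fine}
There is an entire map $\psi:\Cx^d\to\Cx^{P_2}$, real on $\R^d$, with
$P_2=O(ND_n+Nd\log L)$ and $|\psi(k)|=O(\sqrt d)$ for $|k|\le2$. For every
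$c\in\mathcal C$ and $q\in\Ball$ there is $a_c(q)\in\R^{P_2}$, with $|a_c(q)|\le4$,
such that
\begin{equation}
|a_c(q)\cdot\psi(k)-e^{q\cdot k}|=O(\sqrt d\,\delta^n)
\qquad\text{whenever }\min_j|k-c_j|\le\delta.
\label{eq:interp}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(k)=(k^\alpha/\sqrt{\alpha!})_\alpha\in\ell_2$, so that
$\Phi(q)\cdot\Phi(k)=e^{q\cdot k}$ and $|\Phi(k)|^2=e^{|k|^2}$. Take
$P_2=\lceil16ND_n+32\log(4|\mathcal C|)\rceil$. Let $\Pi$ have $P_2$ rows, one column
for each $\alpha$, and independent centred Gaussian entries of variance $1/P_2$. The
series $\psi=\Pi\Phi$ almost surely converges absolutely and locally uniformly, so it is
entire and can be differentiated termwise.

For $c\in\mathcal C$, let $E_c$ be the real span of the vectors
$\partial^\gamma\Phi(c_j)$ with $|\gamma|<n$ and $j\le N$. Its dimension is at most
$ND_n\le P_2/16$. The least singular value of a $p\times p'$ standard Gaussian matrix,
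$p\ge p'$, is at least $\sqrt p-\sqrt{p'}-s$ with probability at least $1-e^{-s^2/2}$
\cite[Theorem II.13]{davidson2001}. Apply this in an orthonormal basis of $E_c$, with
$s=\sqrt{P_2}/4$, and take a union bound. With probability at least $3/4$,
\begin{equation}
|\Pi u|\ge|u|/2\qquad(c\in\mathcal C,\ u\in E_c).
\label{eq:embed}
\end{equation}

The function $|\psi|^{2d}$ is subharmonic on $\Cx^d=\R^{2d}$. Averaging over unit balls
bounds its maximum on $|k|\le2$ by $3^{2d}$ times its average on $|k|\le3$. A centred
Gaussian vector satisfies $\mathbb E|X|^{2d}\le(2d\,\mathbb E|X|^2)^d$, so that average
has expectation at most $(2de^9)^d$. By Markov's inequality,
$\max_{|k|\le2}|\psi(k)|=O(\sqrt d)$ with probability at least $3/4$. Fix $\Pi$
satisfying this bound and \eqref{eq:embed}.

By \eqref{eq:embed}, the functional $\Pi u\mapsto\Phi(q)\cdot u$ on $\Pi E_c$ is well
defined and has norm at most $2\sqrt e<4$. Let $a_c(q)$ represent it. All derivatives of
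$a_c(q)\cdot\psi(k)-e^{q\cdot k}$ of order less than $n$ then vanish at each $c_j$. This
function is $O(\sqrt d)$ on the complex unit ball around $c_j$. Schwarz's lemma for a
zero of order $n$ gives \eqref{eq:interp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
Take a unit gradient step from zero on
\[
\frac1{2N}\sum_{j=1}^N
\Bigl(|\psi(k_j)\T B-(1,v_j)|^2+(\chi(k_j)\T\beta-1)^2\Bigr).
\]
The result is $B=N^{-1}\sum_j\psi(k_j)(1,v_j)$ and $\beta=N^{-1}\sum_j\chi(k_j)$. It is
invariant under all permutations and has $(r+1)P_2+P_1$ weights, as required. Define
\[
\pi_c(\beta)=
\frac{\exp\bigl(\delta^{-5}(2\beta\cdot\beta_c-|\beta_c|^2)\bigr)}
{\sum_{c'\in\mathcal C}\exp\bigl(\delta^{-5}(2\beta\cdot\beta_{c'}-|\beta_{c'}|^2)\bigr)},
\qquad
(\widehat Z,\widehat Y)=\sum_{c\in\mathcal C}\pi_c(\beta)\,a_c(q)\T B,
\qquad G=\frac{\widehat Y}{\widehat Z}.
\]

\emph{Error.}
For real $\beta$, the weight $\pi_c$ is proportional to
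$\exp(-\delta^{-5}|\beta-\beta_c|^2)$. By Lemma~\ref{lem:coarse}, the tuples that do not
cover the bank have total weight at most
\[
\delta^{-8Nd}\exp\bigl(-3\delta^{-5}/(64N^2)\bigr)\le\delta^N\le\delta^n.
\]
Every tuple has $|a_c(q)\T B|=O(\sqrt d)$, and \eqref{eq:interp} applies at every key
when $c$ covers the bank. Therefore
\[
(\widehat Z,\widehat Y)=N^{-1}(Z_z(q),Y_z(q))+O(\sqrt d\,\delta^n).
\]
Since $Z_z(q)/N\ge1/e$ and $|Y_z(q)|\le Z_z(q)$, the error is $O(\sqrt d\,\delta^n)$.
This is at most $\delta^{n-1/2}\le L^{-n/20}$.

\emph{Regularity.}
The training map is entire and has norm $O(\sqrt d)$ on the complex
$1/L$-neighbourhood of $\mathcal B$. Perturb a trained state by a complex vector of norm
less than $1/L=\delta^{10}$. Each exponent in $\pi_c$ changes by at most $2\delta^5$.
The normalising sum therefore stays nonzero, and each $\pi_c$ is multiplied by
$1+O(\delta^5)$. It follows that $(\widehat Z,\widehat Y)$ changes by
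$O(\sqrt d\,\delta^5)$. Hence $|\widehat Z|\ge1/4$, and $G(q,\cdot)$ is holomorphic with
norm $O(1)$ on this neighbourhood. Both norms are at most $L$.
\end{proof}

\section{Counts at pretrained head dimensions}
Table~\ref{tab:counts} evaluates \eqref{eq:count} at $d=r=64$, the head width of the
Qwen2.5-0.5B model studied in \cite{huang2026}. The last row uses that paper's prefix
length. The entries are values of the formula for unrestricted inputs and full-rank
projections; no pretrained weights were measured.

\begin{table}[ht]
\centering
\caption{Least number of weights for one batch in an exact smooth learner, with
$d=r=64$.}
\label{tab:counts}
\begin{tabular}{rrr}
\toprule
Batch size $b$ & $P_*(b)$ & Weights per token\\
\midrule
1 & 128 & 128\\
2 & 6\,304 & 3\,152\\
4 & 3\,880\,304 & 970\,076\\
16 & $\approx3.7\times10^{17}$ & $\approx2.3\times10^{16}$\\
511 & $\approx5\times10^{87}$ & $\approx10^{85}$\\
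\bottomrule
\end{tabular}
\end{table}

At a fixed position, the query-conditioned matrix of \cite{huang2026} is determined by
$dr=4\,096$ numbers. A query-independent learner that takes the 511 tokens one at a time
needs $65\,408$ weights, the size of the cache. A smooth learner that takes them as one
batch, as the query-conditioned step does, needs about $5\times10^{87}$.

\paragraph{Scope.}
The lower bounds use symmetry within each batch, so they do not cover updates that treat
the positions of a batch differently by means other than RoPE. The constructions bound
the number of weights only; the readout of Section~\ref{sec:upper} sums over
exponentially many tuples. The constants $18$ and $1/20$ in Theorem~\ref{thm:approx} have
not been optimised.

{\small
\begin{thebibliography}{99}
\bibitem{huang2026}
J.~Huang, M.~Chlon, and L.~Chlon.
RoPE attention is an exact forward-pass gradient step with softmax intact.
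arXiv:2609.06685, 2026.

\bibitem{huang2026b}
J.~Huang, M.~Chlon, G.~Gutin, and L.~Chlon.
Exact finite attention responses from RoPE derivatives.
arXiv:2609.14127, 2026.

\bibitem{schlag2021}
I.~Schlag, K.~Irie, and J.~Schmidhuber.
Linear transformers are secretly fast weight programmers.
In \emph{ICML}, 2021.

\bibitem{vonoswald2023}
J.~von Oswald et al.
Transformers learn in-context by gradient descent.
In \emph{ICML}, 2023.

\bibitem{sun2024}
Y.~Sun et al.
Learning to (learn at test time): RNNs with expressive hidden states.
arXiv:2407.04620, 2024.

\bibitem{alvarez2026}
R.~Jenkinson Alvarez.
Prediction is not a sufficient memory state.
arXiv:2610.13881, 2026.

\bibitem{amir2023}
T.~Amir, S.~J. Gortler, I.~Avni, R.~Ravina, and N.~Dym.
Neural injective functions for multisets, measures and graphs via a finite witness
theorem. In \emph{NeurIPS}, 2023.

\bibitem{zweig2022}
A.~Zweig and J.~Bruna.
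Exponential separations in symmetric neural networks.
In \emph{NeurIPS}, 2022. arXiv:2206.01266.

\bibitem{rydh2007}
D.~Rydh.
A minimal set of generators for the ring of multisymmetric functions.
\emph{Annales de l'Institut Fourier}, 57(6):1741--1769, 2007.

\bibitem{chen2022}
C.~Chen, Z.~Chen, and J.~Lu.
Representation theorem for multivariable totally symmetric functions.
arXiv:2211.15958, 2022.

\bibitem{wu2020}
Y.~Wu and P.~Yang.
Optimal estimation of Gaussian mixtures via denoised method of moments.
\emph{Annals of Statistics}, 48(4), 2020.

\bibitem{arora2024}
S.~Arora et al.
Simple linear attention language models balance the recall-throughput tradeoff.
In \emph{ICML}, 2024.

\bibitem{rahimi2007}
A.~Rahimi and B.~Recht.
Random features for large-scale kernel machines.
In \emph{NIPS}, 2007.

\bibitem{gribonval2021}
R.~Gribonval, G.~Blanchard, N.~Keriven, and Y.~Traonmilin.
Compressive statistical learning with random feature moments.
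\emph{Mathematical Statistics and Learning}, 3(2), 2021.

\bibitem{he2026}
J.~He and D.~Yu.
Finite-horizon observability and streaming complexity of softmax attention.
arXiv:2612.10650, 2026.

\bibitem{ransford1995}
T.~Ransford.
\emph{Potential Theory in the Complex Plane}.
Cambridge University Press, 1995.

\bibitem{davidson2001}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, volume~1. North-Holland, 2001.
\end{thebibliography}}
\end{document}
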